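# The depth of equivariant stochastic networks with finitely many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic equivariant layer updates its units independently given the previous layer, so dependence among the outputs has to come from stacking layers. We study how many layers are needed when each hidden unit takes $k$ values. For every permutation group on $n$ points, $L$ layers approximate every equivariant conditional distribution of a binary output to within $n(k-2)^{1-L}$ in total variation. Four states and logarithmic depth are therefore universal, although four states cannot give the units distinct identities. Depth $\log n/\log k-O(1)$ is necessary in the worst case. For exchangeable binary sequences the required depth is doubly logarithmic, and universality has a sharp threshold at $\log_2 n\sim(2^{L-1}-1)k$. A random variable shared by all units moves the threshold to $(2^L-2)k$, so it is worth a doubling of the number of states. We give versions of these results for every finite output alphabet.

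## 1. Introduction

Many generative models for sets and graphs repeatedly apply an equivariant network and then sample all coordinates independently. Bloem-Reddy and Teh (2020, Section 6.2) characterized one such step. For an exchangeable input sequence $X$, an output with conditionally independent entries is permutation-equivariant exactly when
$$Y_i=f(\eta_i,X_i,\mathbb M_X), \tag{1}$$
where the $\eta_i$ are i.i.d. noise and $\mathbb M_X$ is the empirical measure. They noted that conditional independence excludes some equivariant distributions, and described two ways around it. One is to compose layers. The other, listed among their open questions, is to give the units a shared random *context* $W$.

With real-valued hidden units, two layers suffice for everything. The first draws i.i.d. uniform labels, whose ranks order the units and whose order statistics serve as context. This uses unbounded precision, which binary stochastic neurons and discrete tokens do not have. We therefore ask:

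> *How many equivariant layers of $k$-state units are needed to generate all equivariant distributions, and how much does a context help?*

*Outline.* Section 2 defines the networks. Section 3 treats arbitrary permutation groups, Section 4 exchangeable sequences, and Section 5 graphs. Section 6 lists what remains open. The results of Section 4 are proved in Appendices A and B.

### 1.1. Symmetry Breaking in Deep Learning

The closest representation theorem is that of Lawrence et al. (2025). They show that every equivariant conditional distribution can be generated from a shared uniform variable together with noise on which the group acts *freely*. The symmetry breaking sets of Xie and Smidt (2024) also rely on a free action. For the symmetric group, freeness means that all units have distinct labels. Distinct labels also underlie universality theorems for graph networks with random node features (Abboud et al., 2021; Gonon et al., 2026). This route needs at least $n$ states, and of order $n^2$ if the labels are i.i.d. Our main results concern smaller numbers of states.

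Depth has been studied without symmetry for belief networks, where the conditional probabilities have a restricted parametric form (Sutskever and Hinton, 2008; Smirnov, 2026). For discrete diffusion (Austin et al., 2021; Vignac et al., 2023), Chen et al. (2026) derive lower bounds on the number of rounds from locality and bandwidth constraints. Bhattacharyya (2026) bounds the parameter cost of imposing symmetry on deterministic networks. Our layers may compute arbitrary equivariant functions of the whole previous layer, so our lower bounds do not depend on the architecture inside a layer.

### 1.2. Related Ideas in Probability and Combinatorics

One layer with context produces a mixture of i.i.d. sequences. Diaconis and Freedman (1980) quantified how well such mixtures approximate short marginals of a finite exchangeable sequence. We approximate the whole sequence.

A doubly logarithmic time scale appears in Dhar et al. (2011). Using an approximate square-root recursion, they argue that $n$ agents with two choices can come within $O(1)$ of an even split in order $\log\log n$ rounds. Lenzen et al. (2019) prove related bounds for parallel load balancing. Neither paper considers general target distributions or the dependence on the number of states.

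Our general construction combines the threshold argument of the isolation lemma (Mulmuley et al., 1987; Klivans and Spielman, 2001) with the monotonicity of optimal transport (Brenier, 1991). Building an equivariant code by iterating nearly deterministic couplings goes back to Keane and Smorodinsky (1979). The constant $(\log q)/(q-1)$ below is known from random number partitioning (Borgs et al., 2001; Bauke et al., 2003). We also use Fourier smoothing in the manner of Esseen (1968), and a doubling argument in the manner of Erdős and Rényi (1965).

### 1.3. Overview of Main Results

Let the output take values in $[q]^n$. For a fixed error and a sufficiently large constant number of states, the depth needed for universality is as follows.

| Symmetry | Depth | Result |
|---|---|---|
| Worst permutation group, or sequences with tied inputs | $\Theta(\log n)$ | Theorem 2 |
| Exchangeable sequences, no input | $\log_2\log_2 n+O(1)$ | Theorems 4 and 5 |
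| Large graphs, one unit per pair of vertices | at most $2$ | Proposition 6 |

*Arbitrary groups.* Depth $L$ gives error at most $n((q-1)/(k-q))^{L-1}$, without context. The construction uses no structural information about the group. At each fixed depth, the resulting number of states, of order $n^{1/(L-1)}$, is optimal in the worst case.

*Exchangeable sequences.* With context, the worst-case error passes from nearly $0$ to nearly $1$ at
$$(q-1)\log n\sim(2^L-2)\,k\log q,$$
as $k\to\infty$, uniformly in $L$. Without context, the critical value of $\log n$ is halved when $q=2$. For general $q$ it is halved up to a factor $1-O(2^{-L})$.

### 1.4. Technicalities and Notation

The integer $q\ge2$ is fixed, $[m]=\{1,\dots,m\}$, and logarithms have base two. Distance between distributions is total variation. We identify an empirical measure with its vector of counts, called a *histogram*, and write $\mathbf 1_a$ for a standard basis vector. For a histogram $N$ on $[k]$ and a map $\sigma:[k]\to[q]$, put $\sigma N=\sum_jN_j\mathbf 1_{\sigma(j)}$.

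We use the following *rounding fact*. If a finitely valued variable has all atoms at most $p$, and $\nu$ has at most $D$ atoms, then some function of the variable has law within $Dp$ of $\nu$. Indeed, the quantile coupling splits fewer than $D$ atoms of the variable.

## 2. Stacks of Equivariant Layers

Let $\mathcal G\le\mathbb S_n$ act on sequences by $(g\cdot h)_{g(i)}=h_i$, and let it act measurably on a standard Borel input space $\mathcal X$. A *target* is a Markov kernel $x\mapsto\mu_x$ from $\mathcal X$ to $[q]^n$ with $\mu_{g\cdot x}=g\cdot\mu_x$. When there is no input, a target is an invariant distribution.

**Definition 1.** A *network of depth $L$ with $k$ states* starts from a constant sequence $H^0$ and sets
$$H_i^\ell=f_i^\ell(\eta_i^\ell,x,H^{\ell-1}),\qquad \ell=1,\dots,L.$$
Here the $\eta_i^\ell$ are i.i.d. uniform on $[0,1]$, and the measurable functions $f_i^\ell$ satisfy
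$$f^\ell_{g(i)}(\eta,g\cdot x,g\cdot h)=f_i^\ell(\eta,x,h),\qquad g\in\mathcal G.$$
The hidden layers $H^1,\dots,H^{L-1}$ lie in $[k]^n$, and the output $H^L$ lies in $[q]^n$. In a network *with context*, all the functions also receive one common, independent uniform variable $W$. The *error* for a target is the supremum over $x$ of the distance between $\mu_x$ and the law of $H^L$.

For $\mathcal G=\mathbb S_n$ and no input, these are exactly the stacks of layers of the form (1).

**Example 1 (Discrete diffusion).** Consider a sampler that starts from i.i.d. tokens in a vocabulary of size $k$ and takes $L-1$ factorized steps with an equivariant denoiser. If only the tokens are carried between steps, it is a network of depth $L$. The internal size and precision of the denoiser play no role.

## 3. Universality for Every Permutation Group

**Theorem 2.** *Let $L\ge2$.*

*(i) For every $\mathcal G\le\mathbb S_n$, every target and every $k\ge2q$, some network of depth $L$ with $k$ states and no context has error at most*
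$$n\Big(\frac{q-1}{k-q}\Big)^{L-1}.$$

*(ii) Let $n$ be even, and let $\mathbb S_n$ act on $\mathcal X=\mathbb R^n$. There is a target for which every network of depth $L$ with $k$ states, even with context, has error at least*
$$1-\exp\Big(-\frac{n}{2qk^{L-1}}\Big).$$
*The same holds for $\mathcal G=(\mathbb S_2)^{n/2}$ with no input.*

The idea for (i) is to couple finitely valued noise to the desired output so that the noise determines most output coordinates. Those units commit to their values, and the others draw again. If the coupling involves no arbitrary choices, the procedure is automatically equivariant.

Let $J$ be a finite set and $\nu$ a distribution on $[q]^J$. Among couplings of $U\sim\mathrm{Unif}([r]^J)$ and $Y\sim\nu$, those maximizing $\mathbb E\langle U,Y\rangle$ form a nonempty polytope. Let $\Pi_\nu$ be its unique point of least Euclidean norm. The map $\nu\mapsto\Pi_\nu$ commutes with bijections of index sets. It is semialgebraic, and hence Borel.

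**Lemma 3 (Isolation for couplings).** *Under $\Pi_\nu$, for every $i\in J$, the probability that the conditional law of $Y_i$ given $U$ is not a point mass is at most $(q-1)/r$.*

*Proof.* Any two points $(u,y)$ and $(u',y')$ of the support satisfy $\langle u-u',y-y'\rangle\ge0$. Otherwise, moving some mass to $(u,y')$ and $(u',y)$ would increase the objective.

Fix all coordinates of $u$ other than $i$. Let $a_t$ and $b_t$ be the least and greatest values of $y_i$ in the support when $u_i=t$. The inequality gives $b_t\le a_{t+1}$, so $\sum_t(b_t-a_t)\le q-1$. Thus $a_t<b_t$ for at most $q-1$ of the $r$ equally likely values of $t$. ∎

*Proof of Theorem 2.* (i) Put $r=k-q$. The hidden states consist of $q$ committed values and $r$ labels. For each $x$ we first build an auxiliary process that has access to a sample $Y\sim\mu_x$.

The process consists of drafts $D^\ell\in([q]\cup\{*\})^n$ that agree with $Y$ outside their stars. Start with $D^0=(*,\dots,*)$. Given $D^{\ell-1}=d$, let $J$ be the set of stars and $\nu$ the conditional law of $Y_J$. Draw labels $U^\ell$ from $\Pi_\nu(\,\cdot\mid Y_J)$, and let $\tilde H^\ell$ be $d$ with these labels in place of its stars. Define $D^\ell=\zeta_\ell(x,\tilde H^\ell)$, where
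$$\zeta_\ell(x,h)_i=\begin{cases}a&\text{if }\mathbb P(\tilde H^\ell=h)>0\text{ and }\mathbb P(Y_i=a\mid\tilde H^\ell=h)=1,\\ *&\text{if there is no such }a.\end{cases}$$
Committed coordinates stay committed. Given $D^{\ell-1}=d$, the pair $(U^\ell,Y_J)$ has law $\Pi_\nu$. Since $\tilde H^\ell$ encodes exactly $(D^{\ell-1},U^\ell)$, Lemma 3 and induction give
$$\mathbb P(D_i^\ell=*)\le\big((q-1)/r\big)^\ell. \tag{2}$$

Every step commutes with relabelling coordinates. By induction, the law of the process at $g\cdot x$ is the image under $g$ of its law at $x$. Hence $\zeta_\ell(g\cdot x,g\cdot h)=g\cdot\zeta_\ell(x,h)$. The same induction shows that $\zeta_\ell$ is Borel. Let $\zeta_0$ return only stars.

Now define the network. Hidden layer $\ell$ computes $\zeta_{\ell-1}(x,H^{\ell-1})$ and replaces its stars by independent uniform labels. The output layer computes $\zeta_{L-1}(x,H^{L-1})$ and replaces its stars by the value $1$. These layers satisfy Definition 1.

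In the auxiliary process, $U^\ell$ is also uniform given $D^{\ell-1}$. So, by induction, $H^\ell$ and $\tilde H^\ell$ have the same law for each $1\le\ell<L$. The output therefore has the law of $D^{L-1}$ with its stars replaced by $1$. That sequence equals $Y$ unless a star remains, and (2) with a union bound proves the claim.

(ii) In each set of equal input entries, let the target give the value $2$ to one uniformly chosen member and $1$ to the others. Take $x=(1,1,2,2,\dots,n/2,n/2)$.

Condition on $W$ and on the layers up to $\ell-1$. If the two units of a pair agree in $H^{\ell-1}$, their transposition fixes $(x,H^{\ell-1})$, so their next states are i.i.d. They agree again with probability at least $1/k$, or at least $1/q$ in the output layer, independently across pairs.

The number of pairs that agree in every layer thus dominates a $\mathrm{Binomial}(n/2,q^{-1}k^{1-L})$ variable. Under the target no pair agrees, which gives the bound. For $(\mathbb S_2)^{n/2}$, use the distribution $\mu_x$ as the target. ∎

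**Example 2 (Exact sampling with four states).** Take $q=2$ and $k=4$, and keep adding hidden layers until no star remains. By (2), this happens almost surely, after at most $\log n+O(1)$ layers on average. Committed values never change, so the result has exactly the law $\mu_x$. Each unit uses at most two fair coin flips on average, whatever the group and the target.

## 4. Generating Finitely Exchangeable Sequences

Now let $\mathcal G=\mathbb S_n$, with no input. Let $E(n,k,L)$ be the supremum, over exchangeable distributions on $[q]^n$, of the infimum of the error over networks without context. Define $E_{\rm ctx}(n,k,L)$ in the same way with context, and put
$$\alpha=\frac{\log q}{q-1},\qquad\beta=\log\frac q{q-1}.$$

An exchangeable sequence is uniformly ordered given its histogram. The distance between two exchangeable distributions therefore equals the distance between the laws of their histograms, and it is enough to study the output histogram.

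### 4.1. Networks with Context

**Theorem 4.** *For $\delta,\varepsilon\in(0,1)$ there is $k_0=k_0(q,\delta,\varepsilon)$ such that the following hold for all $k\ge k_0$, $L\ge2$ and $n\ge1$.*

*(i) If $\log n\le(1-\delta)(2^L-2)\alpha k$, then $E_{\rm ctx}(n,k,L)\le\varepsilon$.*

*(ii) If $\log n\ge(1+\delta)(2^L-2)\alpha k$, then $E_{\rm ctx}(n,k,L)\ge1-\varepsilon$. A hard target is the uniformly random ordering of an urn whose $q$ counts are as equal as possible.*

The proofs are in the appendices. To see where the constant comes from, take $q=2$ and suppose that exactly $n/2$ units must output $1$. Let $d$ be the smallest miscount achievable by assigning an output value to each current state. Correcting it by independent moves creates fluctuations of order $\sqrt d$. The next layer can then choose among $2^k$ assignments, which at best leaves a miscount of $\sqrt d/2^k$. Starting from $d\approx n$, this recursion reaches $1$ after $L-1$ steps when $\log n=(2^L-2)k$.

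For $q\ge3$ the miscount is a vector whose coordinates may have very different sizes. Appendix A measures it by a product over a spanning tree of the output alphabet.

### 4.2. Networks without Context

**Theorem 5.** *With the same quantifiers as in Theorem 4:*

*(i) If $\log n\le(1-\delta)\big[(2^{L-1}-2)\alpha+\beta\big]k$, then $E(n,k,L)\le\varepsilon$.*

*(ii) If $\log n\ge(1+\delta)(2^{L-1}-1)\alpha k$, then $E(n,k,L)\ge1-\varepsilon$.*

*For $q=2$ we have $\alpha=\beta=1$, and both bounds give the threshold $\log n\sim(2^{L-1}-1)k$.*

A network can make its own context from the fluctuations of its first histogram. That context arrives too late to influence the first layer, which must prepare for all possible output histograms at once. In the binary case the first layer then reduces the miscount only to $n/2^k$, in place of $\sqrt n/2^k$.

**Example 3 (Binary sequences).** With context, depths $2$, $3$ and $4$ need asymptotically $\frac12\log n$, $\frac16\log n$ and $\frac1{14}\log n$ states. Without context they need $\log n$, $\frac13\log n$ and $\frac17\log n$ states.

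## 5. Generating Graphs

When a random colouring usually has no symmetries, two layers are enough. The next statement is a finite-state version of the constructions of Bloem-Reddy and Teh (2020, Lemma 8) and Lawrence et al. (2025). We include it for comparison.

**Proposition 6.** *Let $\pi$ be the probability that a uniform element of $[k]^n$ has a nontrivial stabilizer in $\mathcal G$. Every target has a network of depth two, with $k$ states and no context, whose error is at most $\pi+|\mathcal G|(q/k)^n$.*

*Proof.* Assume $\pi<1$, and let $H^1$ be uniform. Choose representatives of the $D=(1-\pi)k^n/|\mathcal G|$ free orbits. Given that $H^1$ lies in a free orbit, it is uniquely of the form $g\cdot h$, with $g$ and the representative $h$ independent and uniform.

The rounding fact gives a measurable $b$ such that $b(x,h)$ has law within $q^n/D$ of $\mu_x$ for every $x$. Output $g\cdot b(g^{-1}\cdot x,h)$ on the free orbits and a constant sequence elsewhere. This rule is equivariant, and its error is at most $\pi+(1-\pi)q^n/D$. ∎

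Take $k=4q$, and consider a sequence of groups for which a uniform subset of $[n]$ has trivial stabilizer with probability tending to one. Then $\pi\to0$, as one sees from the parities of the labels. Also $|\mathcal G|\le2^n$ eventually, so the error tends to zero. This covers vertex permutations acting on pairs of vertices (Erdős and Rényi, 1963), and all primitive groups other than the symmetric and alternating groups (Cameron, 1986).

## 6. Discussion

An equivariant network with discrete outputs can be universal without ever telling all its units apart. The price is depth, which is at most logarithmic. The lower bounds in Theorems 2 and 4 are due to equivariance: without that constraint, one layer with context represents any target exactly.

*The smallest alphabets.* Theorem 2 needs $k\ge2q$. We do not know whether two or three states give logarithmic depth for binary outputs and every group.

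*The first layer.* For $q\ge3$, the bounds of Theorem 5 differ by $(\alpha-\beta)k$. We have not determined the exact threshold in that case.

*Computation.* Our upper bounds are representation results. The coupling $\Pi_\nu$ solves an exponentially large optimization problem, and it would be useful to know for which targets it has an efficient substitute.

## Appendix A. Lower Bounds for Section 4

### A.1. The Effect of One Layer

In this subsection, $C$ and $c$ depend only on $q$. Let $\Lambda$ be the set of vectors in $\mathbb Z^q$ with sum zero. For an edge $e=\{a,b\}$ of the complete graph on $[q]$, with $a<b$, put $d_e=\mathbf 1_a-\mathbf 1_b$.

Given a spanning tree $T$, each $r\in\Lambda$ has a unique expansion $r=\sum_{e\in T}r_e^Td_e$. Up to sign, $r_e^T$ is the sum of $r$ over one component of $T\setminus e$. For histograms $z$ on $[q]$ and $N$ on $[k]$, both of total $n$, define
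$$V(r)=\min_T\prod_{e\in T}(1+|r_e^T|),\qquad V_z(N)=\min_{\sigma:[k]\to[q]}V(\sigma N-z).$$

For edge weights $u_e\ge1$, define
$$\tau(u)=\max_T\prod_{e\in T}u_e,\qquad B(u)=\Big\{\sum_et_ed_e:\ t_e\in\mathbb Z,\ |t_e|\le u_e\Big\}.$$
In a tree $T$ attaining $\tau(u)$, each edge $e$ is a heaviest edge across the cut it defines. Thus $|r_e^T|\le q^2u_e$ for $r\in B(u)$, and
$$|B(u)|\le C\tau(u),\qquad V(r)\le C\tau(u)\quad\text{for }r\in B(u). \tag{3}$$

**Lemma 7.** *Let $h\in[k]^n$ have histogram $N$, with $V_z(N)\ge v\ge2$. Let $\xi_1,\dots,\xi_n\in[q]$ be independent, with the law of $\xi_i$ depending only on $h_i$, and let $M$ be their histogram. For $1\le t\le v$,*
$$\mathbb P\big(V(M-z)\le t\big)\le(2\log v)^c\,\frac t{\sqrt v}.$$

*Proof.* Suppose $V(r)\le t$, with the minimum attained at $T$. For $e\in T$, round $1+|r_e^T|$ up to a power of two $u_e$, and put $u_e=1$ elsewhere. Then $r\in B(u)$ and $\tau(u)\le2^{q-1}t$. At most $(2+\log t)^{q^2}$ weight vectors arise in this way. It therefore suffices to show, for each of them, that
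$$P_u:=\mathbb P\big(M-z\in B(u)\big)\le C(\log v)^q\,\tau(u)/\sqrt v. \tag{4}$$
For $e=\{a,b\}$, put
$$w_e=\sum_i\mathbb P(\xi_i=a)\,\mathbb P(\xi_i=b),\qquad\bar u_e=\max(u_e,\sqrt{w_e}).$$

*Step 1: a layer with much randomness is spread out.* Let the $\Delta_e$ be independent of each other and of $M$, each the difference of two independent uniform elements of $[u_e]$. The characteristic function $\phi_e$ of $\Delta_e$ takes values in $[0,1]$ and has mean $1/u_e$ on the circle.

For a probability vector $p$ on $[q]$,
$$\Big|\sum_ap_ae^{\mathrm i\theta_a}\Big|^2=1-2\sum_{a<b}p_ap_b\big(1-\cos(\theta_a-\theta_b)\big).$$
Hence the characteristic function of $M'=M+\sum_e\Delta_ed_e$ has modulus at most
$$\prod_{e=\{a,b\}}\phi_e(\theta_a-\theta_b)\exp\big\{-w_e(1-\cos(\theta_a-\theta_b))\big\}.$$
Each factor is at most $1$. Its mean on the circle is at most $1/\bar u_e$, by the mean of $\phi_e$ and the bound $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$.

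Keep only the factors on a tree attaining $\tau(\bar u)$. For uniform $\theta$ on the torus, the differences along a tree are independent and uniform. Fourier inversion shows that every atom of $M'$ is at most $1/\tau(\bar u)$. Since $M-z\in B(u)$ implies $M'-z\in B(2u)$, (3) gives
$$P_u\le C\tau(u)/\tau(\bar u). \tag{5}$$

*Step 2: a layer with little randomness is close to a deterministic assignment.* Let $\sigma(j)$ be a most likely value of $\xi_i$ when $h_i=j$. Let $F_e$ count the indices $i$ with $\{\xi_i,\sigma(h_i)\}=e$. A most likely value has probability at least $1/q$, so $\mathbb EF_e\le qw_e$. As $F_e$ is a sum of independent indicators, $\mathbb E2^{F_e}\le\exp(qw_e)$. Consequently
$$\mathbb P(F_e>2qw_e+\log v)\le1/v.$$

If $P_u\le q^2/v$, then (4) holds. Otherwise some outcome has both $M-z\in B(u)$ and $F_e\le2qw_e+\log v$ for all $e$. The vector $M-\sigma N$ is an integer combination of the $d_e$ with coefficients bounded by $F_e$. Hence $\sigma N-z\in B(u+2qw+\log v)$. These edge weights are at most $(2q+2)(\log v)\bar u_e^2$, so (3) gives
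$$v\le V(\sigma N-z)\le C(\log v)^{q-1}\tau(\bar u)^2.$$
Together with (5), this proves (4). ∎

### A.2. Iteration and Proof of Theorem 4(ii)

Put $\gamma=\delta/16$ and
$$b_j=(2^{j+1}-2)\,k\log q+(2^{j+3}-2j-6)\,\gamma k,\qquad j\ge0.$$

**Lemma 8.** *Let $k$ be large in terms of $q$ and $\gamma$, and let $j\ge0$. Starting from a configuration with $\log V_z(N)\ge b_j$, any $j$ hidden layers followed by an output layer produce the histogram $z$ with probability at most $2^{1-\gamma k/2}$.*

*Proof.* For $i\ge1$ we have $b_{i-1}-b_i/2=-k\log q-(i+1)\gamma k$. Suppose a layer has $\log V_z\ge b_i$. Apply Lemma 7 to the image of the next hidden layer under each of the $q^k$ maps $\sigma$. That layer has $\log V_z\ge b_{i-1}$, except with probability at most
$$(2b_i)^c\,2^{-(i+1)\gamma k}.$$
If the last hidden layer has $\log V_z\ge b_0=2\gamma k$, then Lemma 7 with $t=1$ bounds the probability of outputting $z$ by the same expression with $i=0$.

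Since $2b_i\le2^{i+5}k\log q$, for large $k$ the expression is at most $2^{-(i+1)\gamma k/2}$, simultaneously for all $i\ge0$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 4(ii).* Let every count of $z$ be at least $\lfloor n/q\rfloor$. For any $a$, every tree coordinate of $n\mathbf 1_a-z$ has modulus at least $\lfloor n/q\rfloor$, as one sees by summing over the side of the cut that does not contain $a$. The constant layer $H^0$ therefore satisfies
$$\log V_z\ge(q-1)\log(n/q)\ge(1+\delta)(2^L-2)k\log q-q\log q\ge b_{L-1}$$
for large $k$. Apply Lemma 8 conditionally on $W$. ∎

### A.3. Proof of Theorem 5(ii)

Constants may now depend on $\gamma$. Put $\theta=q^{-k}2^{-\gamma k}$ and $t=\theta(n+1)^{q-1}$. The hypothesis gives $\log t\ge b_{L-2}$. Without context, the first histogram $N_p$ is $\mathrm{Multinomial}(n,p)$ for a fixed probability vector $p$ on $[k]$. We find a short list of histograms such that every $p$ is poorly suited to most of them.

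*A random histogram.* Fix a histogram $y$ on $[q]$ of total $n$, and let $\omega\in(0,1)$. The tree coordinates of $y-z$ lie in $[-n,n]$ and determine $z$. Summing over trees and signs, the number of $z$ with $V(y-z)\le2t$ is at most
$$C\sum_{m\in[n+1]^{q-1}}\Big(\frac{2t}{m_1\cdots m_{q-1}}\Big)^{1-\omega}\le C\omega^{1-q}\,\theta^{1-\omega}(n+1)^{q-1}.$$
Take $\omega=\gamma/(2\gamma+2\log q)$, so that $\theta^{1-\omega}=q^{-k}2^{-\gamma k/2}$. There are at least $(n+1)^{q-1}/(q-1)!$ histograms. For a uniform histogram $Z$ and any fixed $N$, a union bound over $\sigma$ now gives
$$\mathbb P(V_Z(N)\le2t)\le C2^{-\gamma k/2}.$$

Let $A_p=\{z:\mathbb P(V_z(N_p)\le2t)>k^{-4}\}$. By Markov's inequality, $\mathbb P(Z\in A_p)\le\varepsilon/4$ for all $p$ when $k$ is large.

*One list for all $p$.* The probability vectors on $[k]$ have an $\ell_1$-net of mesh $\theta^2$ and size at most $(3/\theta^2)^k=2^{O(k^2)}$. Draw $s=k^3$ independent copies of $Z$. For a given $p'$ in the net, Hoeffding's inequality shows that more than $\varepsilon s/2$ of them lie in $A_{p'}$ with probability at most $\exp(-\varepsilon^2s/8)$. For large $k$ we can therefore fix $z_1,\dots,z_s$ such that each of these sets contains at most $\varepsilon s/2$ of them.

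Given any $p$, let $p'$ be a nearest point of the net. Coupling the units one at a time gives $\mathbb E\|N_p-N_{p'}\|_1\le n\theta^2$. The definition of $V_z$ gives
$$|V_z(N)-V_z(N')|\le(q-1)(n+1)^{q-2}\|N-N'\|_1.$$
So, for $z\notin A_{p'}$, Markov's inequality yields $\mathbb P(V_z(N_p)\le t)\le k^{-4}+q\theta$. By Lemma 8, the law $\hat\mu$ of the output histogram then satisfies
$$\hat\mu(z)\le k^{-4}+q\theta+2^{1-\gamma k/2}\le2k^{-4}.$$

Let the target histogram have law $\mu$, the uniform distribution on the list, counted with multiplicity. One minus the distance between $\mu$ and $\hat\mu$ equals
$$\sum_z\min\{\mu(z),\hat\mu(z)\}\le\sum_{i=1}^s\min\{1/s,\hat\mu(z_i)\}\le\frac\varepsilon2+\frac2k\le\varepsilon.\qquad∎$$

## Appendix B. Constructions for Section 4

### B.1. Class Sizes That Can Correct Any Small Error

**Lemma 9.** *For every $\gamma\in(0,1)$ there are an integer $R\ge2$, positive integers $w_1,\dots,w_m$ with $\log R\ge(1-\gamma)\alpha m$, and $c\in\mathbb Z_{\ge0}^q$ with the following property. For every $y\in\Lambda$ with $|y_a|\le2R$ for all $a<q$, some $\sigma:[m]\to[q]$ satisfies*
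$$\sum_jw_j\mathbf 1_{\sigma(j)}=c+y.$$

*Proof.* The total weight does not depend on $\sigma$, so it suffices to control the first $q-1$ coordinates. Let $m_0$ be a large multiple of $q$, and choose a prime $p$ with $p\le q^{m_0/(q-1)}\le2p$. Draw $w_1,\dots,w_{m_0}$ independently and uniformly from $[p]$. Let $\Sigma$ be the set of maps $[m_0]\to[q]$ that take each value equally often. Then $|\Sigma|\ge q^{m_0}/(m_0+1)^q$.

*Many residues are attained.* For $\sigma,\sigma'\in\Sigma$, form the graph on $[q]$ with edges $\{\sigma(j),\sigma'(j)\}$. Suppose its components have sizes $q_1,\dots,q_d$. The vectors $\mathbf 1_{\sigma(j)}-\mathbf 1_{\sigma'(j)}$ have rank $q-d$ over $\mathbb F_p$. The two weighted sums are therefore congruent modulo $p$ with probability $p^{-(q-d)}$.

Given $\sigma$ and the partition into components, the number of possible $\sigma'$ is at most
$$\prod_iq_i^{m_0q_i/q}\le q^{m_0(q-d)/(q-1)}\le(2p)^{q-d}.$$
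The first inequality uses $x\log x\le\frac{x-1}{q-1}\,q\log q$ on $[1,q]$, which holds by convexity. There are at most $q^q$ partitions, so the expected number of congruent ordered pairs is at most $(2q)^q|\Sigma|$.

Fix weights with at most this many congruent pairs. By Cauchy–Schwarz, the set $A\subseteq\mathbb F_p^{q-1}$ of attained residues has density at least $(2q(m_0+1))^{-q}$.

*All residues are attained.* For uniform $t\in[p]^{q-1}$, the expected density of the complement of $A\cup(A+t)$ is the square of the density of the complement of $A$. Choose a $t$ that does at least this well, and append the weights $t_1,\dots,t_{q-1}$. Assigning them all to $q$ attains $A$, and assigning each $t_a$ to $a$ attains $A+t$. After $O(\log m_0)$ repetitions, every residue is attained, using $m_1=m_0+O(\log m_0)$ weights in $[p]$.

*A box is attained.* Every residue class now contains an attained vector in $[0,m_1p]^{q-1}$. For each $a<q$, append the weights $2^ip$ with $0\le i\le\log(m_1+2)$, each to be assigned to $a$ or to $q$. Then every integer point of $[m_1p,(m_1+2)p]^{q-1}$ is attained.

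Let $c$ be the weighted sum corresponding to the centre of this box, and let $R=\lfloor p/2\rfloor$. We have $m=m_0+O(\log m_0)$ and $\log R\ge\alpha m_0-3$, so a large $m_0$ completes the proof. ∎

### B.2. One Layer of the Construction

Fix the objects of Lemma 9 with $\gamma=\delta/2$. From here on, $C$ depends only on $q$ and $\delta$.

Some hidden states will be designated as *reserve* states. A configuration is *$b$-ready* for a histogram $z$ if at most $b$ units are in reserve, and the other states can be assigned output values so that at most $z_a$ units receive each value $a$. The unmet demand then totals exactly the number of reserve units.

**Lemma 10.** *Let $z$ be a histogram of total $n'\ge1$, let $S\ge1$ be an integer, and let $b>0$. There is a distribution on $q+mS+1$ classes, one of them the reserve, such that $n'$ independent draws are $b$-ready for $z$ except with probability at most*
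$$C\Big(\frac1{\sqrt b}+\frac{\sqrt{n'}}{bR^S}\Big).$$

*Proof.* Relabel the values so that $z_q$ is a largest count. Put
$$K=4\Big(q+\sum_jw_j\Big),\qquad\rho_s=\frac{bR^s}{qK}\quad(0\le s\le S).$$
Let $A_s=\{a:z_a\ge K\rho_s\}$ for $s<S$, and let $A_S=\varnothing$. These sets decrease with $s$, and each nonempty one contains $q$. For nonempty $A_s$, let $\pi_s:[q]\to A_s$ fix $A_s$ and send the other values to $q$.

We specify the classes by their expected sizes.

- For each nonempty $A_s$ there are $m$ classes of *scale $s$*, of expected sizes $\rho_sw_1,\dots,\rho_sw_m$. Their nominal contribution to the output histogram is $\rho_s\pi_sc$.
- The reserve has expected size $\sum_a\nu_a$, where $\nu_a=\min(z_a,K\rho_0/2)$.
- For each $a$ there is a *bulk* class, always assigned to $a$. Its expected size and nominal contribution are $z_a-\nu_a-\sum_s\rho_s(\pi_sc)_a$.

The bulk sizes are nonnegative. If $a\notin A_0$, the last sum vanishes. If $a\in A_0$, then $\nu_a\le z_a/2$, and the sum is at most $(2z_a/K)\sum_jw_j\le z_a/2$. The expected sizes total $n'$, so dividing by $n'$ gives a distribution.

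Let $s(a)$ be the least $s$ with $a\notin A_s$. Consider the event that all of the following hold.

1. For each $s$, the absolute deviations of the scale-$s$ class sizes from their means total at most $\rho_s$.
2. The reserve size deviates by at most $\rho_0$.
3. For each $a$, the size of bulk class $a$ deviates by at most $\rho_{s(a)}$.

A binomial variable of mean $x$ has expected absolute deviation at most $\sqrt x$. Moreover, $z_a<K\rho_{s(a)}$ unless $s(a)=S$. By Markov's inequality and a geometric sum, the event fails with probability at most $C(\rho_0^{-1/2}+\sqrt{n'}/\rho_S)$. This has the claimed form. We show that the event implies readiness.

Assign the scales in decreasing order. Let $e_a^s$ be the number of units assigned to $a$ from the bulk and from scales at least $s$, minus their nominal contribution. We maintain
$$|e_a^s|\le2\rho_s\qquad\text{for all }a<q.$$
For $a\notin A_s$, only the bulk class contributes, and this follows from condition 3. In particular it holds at $s=S$.

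At a scale with $A_s$ nonempty, for $a\in A_s\setminus\{q\}$ let $y_a$ be an integer nearest to $-e_a^{s+1}/\rho_s$. Then $|y_a|\le2R$. Put $y_a=0$ outside $A_s$, and choose $y_q$ so that $y\in\Lambda$. Take $\sigma$ from Lemma 9, and assign the scale-$s$ classes by $\pi_s\circ\sigma$. At their expected sizes they would contribute $\rho_s(\pi_sc+y)$. Condition 1 therefore gives $|e_a^s|\le\rho_s/2+\rho_s$ for $a\in A_s\setminus\{q\}$, as required.

At the end, $\sum_ae_a^0$ is minus the deviation of the reserve. Hence $|e_a^0|\le2q\rho_0\le K\rho_0/2$ for every $a$, including $q$. Value $a$ has received $z_a-\nu_a+e_a^0$ units. This is at most $z_a$ if $\nu_a=K\rho_0/2$. Otherwise $\nu_a=z_a$ and $a\notin A_0$, so $a$ has almost surely received no units. Finally, the reserve has at most $qK\rho_0/2+\rho_0\le b$ units. ∎

### B.3. Proof of Theorem 4(i)

Let $\lambda\ge2$ be an integer to be chosen. Use $\lambda^9$ reserve states: whenever a layer places a unit in reserve, the unit picks one of them uniformly and independently. Put
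$$S=\Big\lfloor\frac{k-4q-\lambda^9}m\Big\rfloor,\qquad n_j=R^{(2^{j+1}-2)S}\lambda^{2j+4}\quad(j\ge0).$$
For $k$ large in terms of $q$, $\delta$ and $\lambda$,
$$\log n_j\ge(1-\delta)(2^{j+1}-2)\alpha k\qquad\text{for all }j\ge0. \tag{6}$$

Use $W$ to draw a histogram $z$ from the target. Regard all units of $H^0$ as being in reserve. By (6), $H^0$ is $n_{L-1}$-ready for $z$.

Suppose a configuration is $n_j$-ready, with $j\ge1$. The next layer selects an assignment witnessing readiness, as a function of $z$ and the current histogram. Each non-reserve unit moves to one of $q$ committed states, according to its assigned value. The reserve units draw from the distribution of Lemma 10 for the unmet demand, with $b=n_{j-1}$. On configurations that are not ready, the layer is constant.

This layer has the form (1), given $W$, and uses at most $2q+mS+\lambda^9\le k-2q$ states. The result is $n_{j-1}$-ready except with probability at most
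$$C\Big(n_{j-1}^{-1/2}+\frac{\sqrt{n_j}}{n_{j-1}R^S}\Big)\le C(\lambda^{-j-1}+\lambda^{-j}).$$
Summing over $j$, the last hidden layer is $\lambda^4$-ready except with probability $C/\lambda$.

Given readiness, its reserve units occupy distinct states except with probability at most $\lambda^8/\lambda^9$. They can then be assigned individually to fill the unmet demand. So some map of states to output values produces exactly $z$, and the output layer applies such a map whenever one exists. The total error is at most $C/\lambda$, which is at most $\varepsilon$ for a suitable $\lambda$. ∎

### B.4. Proof of Theorem 5(i)

For $n$ below any constant depending on $q$, $\delta$ and $\varepsilon$, Theorem 2(i) gives the result once $k$ is large. So assume that $n$ is large. We keep the parameters of Section B.3 and change the first layer.

Choose $\omega<1/q$ with $-\log(1-\omega)=(1-\delta/2)\beta$. Put $t_i=n(1-\frac1{2q})(1-\omega)^i$, and let $J\ge0$ be least with $t_J\le n_{L-2}/2$.

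In the first layer, each unit becomes a *seed* with probability $1/(2q)$, choosing uniformly among $2q$ seed states. A unit that is not a seed considers classes $1,\dots,J$ in order, and stops in each with probability $\omega$. If it stops in none, it goes to the reserve. By (6) and the hypothesis,
$$J\le1+\frac{1+(1-\delta)\beta k}{(1-\delta/2)\beta},$$
so this layer uses at most $k$ states when $k$ is large.

*Choosing the histogram.* The seed counts, together with the number of remaining units, form a multinomial vector with $2q+1$ fixed positive cell probabilities. By Stirling's formula, its atoms are at most $Cn^{-q}$. There are at most $(n+1)^{q-1}$ output histograms. By the rounding fact, some function $z$ of the seed counts has law within $C/n$ of the target law of the histogram.

Seeds keep their states through all hidden layers, so every later layer can compute $z$. In the output layer they all take the value $a$, the least index of a largest count of $z$. By Chebyshev's inequality, except with probability $C/n$ their number is at most $n/q\le z_a$. Subtracting that number from $z_a$ leaves a histogram $z'$ for the other units.

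*Readiness.* Let $N_i$ be the size of class $i$, and let $T_i$ count the non-seed units outside classes $1,\dots,i$. The variable $T_{i-1}-qN_i$ is a sum of i.i.d. terms. It has mean $(1-q\omega)t_{i-1}$ and variance at most $q^2t_{i-1}$. For $1\le i\le J$, the numbers $t_{i-1}$ form a geometric progression bounded below by $\lambda^4/2$. The reserve size $T_J$ is binomial with mean at most $n_{L-2}/2$. Chebyshev's inequality therefore shows that, except with probability $C/\lambda^4$,
$$qN_i\le T_{i-1}\quad(1\le i\le J),\qquad T_J\le n_{L-2}.$$

On this event, assign classes $1,\dots,J$ in order, each to a value with the greatest unmet demand in $z'$. Before step $i$ the unmet demand totals $T_{i-1}$, so the chosen value has room for at least $T_{i-1}/q\ge N_i$ units. The non-seed units are thus $n_{L-2}$-ready for $z'$.

Apply the remaining layers of Section B.3 to these units, with $z'$ in place of $z$. Those layers leave $2q$ states free for the seeds. The total error is at most $C/n+C/\lambda$, which is at most $\varepsilon$ for large $n$ and $\lambda$. ∎
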